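\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\varepsilon}
\newcommand{\V}{\mathcal V}
\newcommand{\F}{\mathcal F}
\newcommand{\ALG}{\mathrm{ALG}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\step}[2]{\medskip\noindent$\bullet$~Step #1 (#2):}

\title[Average drift and Ising spin glasses]{CBO algorithm with average drift attains the algorithmic threshold of Ising spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that consensus based optimization with average drift (Ad-CBO) reaches the algorithmic threshold of every finite mixed $p$-spin Ising model without external field, with polynomially many particles and iterations and at any fixed inverse temperature. For models without overlap gap, this threshold is the ground state energy. The swarm sees only the values of one fixed objective function. For the Sherrington--Kirkpatrick model, reading each spin from a smoothed sign of one coordinate already gives energy below $-0.7627$, while the ground state energy is about $-0.7632$. If the drift is removed, a weakly perturbed swarm of subexponential size does no better than a random guess. The main tool is an error estimate for general smooth objectives: the contracting swarm gains the integrated Hessian trace at the local minima of its free energy.
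\end{abstract}
\maketitle

\section{Introduction}\label{sec:1}

Swarm methods are intended for objective functions that are high-dimensional, have many local minima and offer little structure. A standard example is a random polynomial on the discrete cube, known in physics as a mean-field Ising spin glass. Its quadratic case is the Sherrington--Kirkpatrick (SK) model, which also governs the maximum cut of random graphs of large degree \cite{DMS}. The best known polynomial-time algorithms for these models are the message passing schemes of Montanari \cite{Mo} and El Alaoui, Montanari and Sellke \cite{AMS}. Their performance is described by a number $\ALG$, the \emph{algorithmic threshold}, and Huang and Sellke \cite{HS} proved a matching hardness result for Lipschitz algorithms. This gives a precise standard against which a general-purpose method can be measured.

We apply this standard to consensus based optimization (CBO) \cite{PTTM,CCTT,CJLZ,HJK}. Global convergence of CBO is known for broad classes of objectives \cite{FKR,FHKM}. The proofs use the Laplace principle, and in general they need a number of particles that is at least exponential in the dimension. Better bounds are available under separability assumptions \cite{BRV,FR}, which spin glasses do not satisfy. Recently, Bae, Ha, Min, Yoo and Yoon \cite{BHMYY} added an \emph{average drift}, which translates the whole swarm toward its weighted average. In their experiments the drift improves the final value more than noise does. Their error estimate, however, concerns the essential infimum of the final value. It does not say what a typical run achieves, how many particles are needed, or why the drift helps.

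Our main results are three-fold. First, we prove an error estimate for typical runs of the finite, time-discrete Ad-CBO algorithm on a general smooth objective $L$ on $\R^d$ (Theorem \ref{T:error}). Let $U_s$ be the free energy of a Gaussian swarm of total variance $s$, as a function of its center. With polynomially many particles and iterations, every particle satisfies
\begin{equation}\label{intro}
L(x_n^i)\le \E L(x_0^i)-\int_0^1\inf\Big\{\frac{\Delta U_s(x)}{2d}:\ x\text{ is an approximate local minimizer of }U_s\Big\}\,ds+\e
\end{equation}
with high probability. The inverse temperature $\beta$ is arbitrary and fixed.

Second, we show that Ad-CBO reaches the algorithmic threshold of Ising spin glasses (Theorem \ref{T:main}). Each spin is read from a bounded number of real coordinates by a fixed decoder, and a penalty keeps the empirical distribution of the coordinates close to Gaussian. Neither the decoder nor the penalty depends on the couplings. Without overlap gap, the consensus point is therefore nearly globally optimal. For the SK model, a smoothed sign function is a good enough decoder to give more than $99.9\%$ of the numerically known ground state energy, with no input from Parisi theory (Corollary \ref{C:SK}).

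Third, we show that the drift is responsible for this. If it is set to zero and the noise stays weak, then $e^{o(d)}$ particles gain no energy, whatever the temperature and the running time (Theorem \ref{T:nodrift}).

Several ideas in the proofs come from earlier work. Gradient-like behavior of CBO was studied in \cite{RKGF}. Optimization along a family of smoothed objectives is classical, see \cite{HLS,COOSC,YPSQ}. Our treatment of saddle points adapts the coupling argument of \cite{JGNKJ}. Subag \cite{Su} discovered that the spectral edge of the Hessian determines the energy that can be gained in spherical models, and Sellke \cite{Se} used the stability of approximate local optima to analyze Langevin dynamics. The closest work on the cube is by Jekel, Sandhu and Shi \cite{JSS}. They built a Hessian ascent algorithm for the SK model from the Parisi equation and analyzed it by free convolution with a diagonal matrix. In our setting no algorithm is designed and no Hessian is computed. We show that stability alone forces the trace in \eqref{intro} to be as large as the rate at which message passing gains energy. We know of no earlier proof that a general-purpose swarm method reaches the threshold on the cube.

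Section \ref{sec:2} recalls the algorithm and introduces the free energy. Section \ref{sec:3} proves consensus and the error estimate. Section \ref{sec:4} treats spin glasses, and Section \ref{sec:5} lists what remains open. The decoders are constructed in Appendix \ref{apdx}.

\medskip
\noindent{\bf Notation}: We write $[N]=\{1,\dots,N\}$ and use $\odot$ for the entrywise product. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. A bar denotes the average over particles, and $\ell:=\log d$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one as $d\to\infty$. The dimension is always assumed to be large.

\section{Preliminaries}\label{sec:2}

In this section, we split the Ad-CBO dynamics into a center and a shape, and we introduce the function that the center descends.

\subsection{The Ad-CBO algorithm}
For an objective $L:\R^d\to\R$ and particles $x_n^1,\dots,x_n^N$, set
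\[
\varphi:=e^{-\beta L},\qquad M_n:=\frac{\sum_i\varphi(x_n^i)x_n^i}{\sum_i\varphi(x_n^i)}.
\]
The Euler--Maruyama scheme for the model of \cite[Section 2]{BHMYY} is
\begin{equation}\label{scheme}
x_{n+1}^i=x_n^i-\lambda_0h(x_n^i-M_n)-\lambda_1h(\bar x_n-M_n)-\sigma\sqrt h\,(x_n^i-M_n)\odot\zeta_n^i,
\end{equation}
where the $\zeta_n^i$ are independent standard Gaussian vectors. The term with $\lambda_1$ is the average drift. The discrete analysis in \cite{BHMYY} uses one noise for all particles, whereas we keep the independent noises of the continuous model. Throughout, the initial data are
\[
x_0^i=z^i,\qquad z,z^1,\dots,z^N\ \text{ i.i.d. with law }\ \mathcal N(0,I/d).
\]

Put $a:=\lambda_0h\in(0,1]$, $\nu:=\sigma\sqrt h$ and $\gamma:=\beta(\lambda_0+\lambda_1)h/d$. The \emph{shape} of the swarm is $Y_n=(y_n^i)_{i}$ with $y_n^i:=x_n^i-\bar x_n$. We define
\[
g(x,Y):=-\frac d\beta\,\frac{\sum_i\varphi(x+y^i)y^i}{\sum_i\varphi(x+y^i)},\qquad \chi_n^i:=(x_n^i-M_n)\odot\zeta_n^i .
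\]
Then $M_n-\bar x_n=-\beta g(\bar x_n,Y_n)/d$, and \eqref{scheme} becomes
\begin{equation}\label{split}
\bar x_{n+1}=\bar x_n-\gamma g(\bar x_n,Y_n)-\nu\bar\chi_n,\qquad
y_{n+1}^i=(1-a)y_n^i-\nu(\chi_n^i-\bar\chi_n).
\end{equation}
The drift enters only the first equation. It lets the center move much faster than the shape contracts.

Let $R_n:=\max_i|y_n^i|$ and $\zeta_n^*:=\max_{i,l}|\zeta_n^{i,l}|$. We have $\E\zeta_n^*\le\sqrt{2\log(2Nd)}$, and
\begin{equation}\label{crude}
\begin{gathered}
|\chi_n^i|\le2\zeta_n^*R_n,\qquad R_{n+1}\le(1-a+4\nu\zeta_n^*)R_n,\\
|\bar x_{n+1}-\bar x_n|\le\big((\lambda_0+\lambda_1)h+2\nu\zeta_n^*\big)R_n .
\end{gathered}
\end{equation}

\subsection{Free energy of a Gaussian swarm}
Let $\mathcal C_K$ be the class of $L\in C^2(\R^d)$ such that
\[
|L|\le K,\qquad|\nabla L|\le K,\qquad\|\nabla^2L\|_F\le K\sqrt d\qquad\text{on }\R^d.
\]
The last condition bounds the root mean square of the Hessian eigenvalues. For $s\in[0,1]$, set
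\[
\varphi_s(x):=\E\varphi(x+\sqrt s\,z),\qquad U_s:=-\beta^{-1}\log\varphi_s .
\]

\begin{lemma}\label{L:U}
For $L\in\mathcal C_K$, the following assertions hold with constants depending only on $K$ and $\beta$, and in (iii) also on $\eta>0$.
\begin{enumerate}
\item[(i)] $|U_s|\le K$, $|\nabla U_s|\le K$, $|U_s-L|\le C\sqrt s$ and $\big|\partial_sU_s-\frac1{2d}\Delta U_s\big|\le C/d$.
\item[(ii)] $|U_s(x)-\E L(x+\sqrt sz)|\le C/\sqrt d$ and $\|\nabla^2U_s(x)-\E\nabla^2L(x+\sqrt sz)\|_F\le C$. In particular, $\|\nabla^2U_s\|\le C\sqrt d$ and $|\Delta U_s|\le Cd$.
\item[(iii)] $\nabla U_s(x)$ and $\nabla^2U_s(x)$ are $C_\eta d$-Lipschitz in $(s,x)\in[\eta,1]\times\R^d$, the latter in operator norm.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\varphi$ is bounded above and below by positive constants, $|\nabla\varphi|\le C$ and $\|\nabla^2\varphi\|\le C\sqrt d$. Put $w:=\varphi(x+\sqrt sz)/\varphi_s(x)$. With $L$ and its derivatives evaluated at $x+\sqrt sz$, we have
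\begin{gather*}
U_s=\E L+\beta^{-1}\E\log w,\qquad\nabla U_s=\E[w\nabla L],\\
\nabla^2U_s=\E[w\nabla^2L]-\beta\,\E\big[w(\nabla L-\nabla U_s)^{\otimes2}\big].
\end{gather*}
The heat equation for $\varphi_s$ gives $\partial_sU_s=\frac1{2d}(\Delta U_s-\beta|\nabla U_s|^2)$. Together with $|\varphi_s-\varphi|\le C\sqrt s$, this proves (i). The Gaussian Poincar\'e inequality gives $\E|w-1|\le C/\sqrt d$, which proves (ii). By Pinsker's inequality, the total variation distance between $\mathcal N(x,sI/d)$ and $\mathcal N(x',s'I/d)$ is at most $C_\eta\sqrt d(|x-x'|+|s-s'|)$ for $s,s'\in[\eta,1]$. Applying this to $\varphi$, $\nabla\varphi$ and $\nabla^2\varphi$ proves (iii).
\end{proof}

\section{Discrete Ad-CBO with slow contraction}\label{sec:3}

In this section, we prove the error estimate \eqref{intro}. We work in the following framework:
\begin{equation}\label{frame}
h,\ \beta,\ \lambda_1>0\ \text{ are arbitrary and fixed},\qquad N=d^7,\qquad\lambda_0=d^{-4},\qquad\sigma=d^{-22}.
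\end{equation}
Thus $\gamma$ is of order $1/d$ and $a$ is of order $d^{-4}$. The exponents are chosen to keep the proofs short. The noise is used only to leave saddle points.

We assume $L\in\mathcal C_K$. Constants $C,c>0$ depend only on $K,h,\beta,\lambda_1$ and on their subscripts, and all limits are uniform over $\mathcal C_K$. Set
\[
s_n:=(1-a)^{2n},\qquad n_1:=\lceil\ell^2/a\rceil .
\]
We call a shape $Y$ \emph{$s$-regular} if $|y^i-\sqrt s\,(z^i-\bar z)|\le d^{-17}$ for all $i\in[N]$.

\begin{lemma}[Consensus and rigidity]\label{L:cons}
Almost surely, all particles converge to a common limit $x_\infty$. W.h.p.,
\begin{gather}
|z^i|\le2,\qquad|\bar z|\le d^{-3},\qquad|z^{i,l}-z^{j,l}|\ge d^{-16}\qquad\text{for all $i\ne j$ and all $l$},\label{init}\\
\max_{n<n_1}\zeta_n^*\le\ell,\qquad\sup_{n\ge n_1}\max_i|x_n^i-\bar x_{n_1}|\le1/d.\label{tail}
\end{gather}
Moreover, if \eqref{init} holds, $n\le n_1$ and $\zeta_j^*\le\ell$ for all $j<n$, then $Y_n$ is $s_n$-regular and $|\bar x_n|\le d^5$.
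\end{lemma}

\begin{proof}
By \eqref{crude}, $\E R_n\le C(1-a/2)^n$, and hence
\[
\E\sum_{n\ge n_1}\big(R_n+|\bar x_{n+1}-\bar x_n|\big)\le Ca^{-1}e^{-\ell^2/2}.
\]
This gives the convergence and the second bound in \eqref{tail}. The bounds on $|z^i|$ and $\zeta_n^*$ are Gaussian tail estimates, and $\E|\bar z|^2=d^{-7}$. Each of the at most $d^{15}$ differences in \eqref{init} is too small with probability at most $\sqrt d\,d^{-16}$.

Under the last hypotheses, $R_j\le3(1-a/2)^j$ for $j\le n$. So \eqref{split} and \eqref{crude} give $|y_n^i-(1-a)^ny_0^i|\le24\nu\ell/a\le d^{-17}$ and $|\bar x_n|\le C/a\le d^5$.
\end{proof}

The swarm reuses essentially the same sample $(z^i)$ at every step, and the center depends on this sample. We therefore need estimates that are uniform in the center. For shapes, we use the norm $|Y|_N:=(\frac1N\sum_i|y^i|^2)^{1/2}$.

\begin{lemma}\label{L:drift}
W.h.p.\ over the initial data, for all $s\in[0,1]$, $|x|\le d^5$ and $s$-regular shapes $Y,Y'$,
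\begin{align*}
&(i)~~|g(x,Y)-s\nabla U_s(x)|\le C(\sqrt s\,d^{-2}+d^{-16}),\\
&(ii)~~\|D_xg(x,Y)-s\nabla^2U_s(x)\|\le C/d,\\
&(iii)~~|g(x,Y)-g(x,Y')|\le Cd\,|Y-Y'|_N.
\end{align*}
\end{lemma}

\begin{proof}
Let $r=\sqrt s$, let $u,u'$ be unit vectors, and let $f$ be either $\varphi$ or $u'\cdot\nabla\varphi$. Write $f_s(x)=\E f(x+rz)$. We claim that, w.h.p., simultaneously for all $(x,r,u,u')$,
\begin{equation}\label{ulln}
\Big|\frac1N\sum_if(x+rz^i)-f_s(x)\Big|\le d^{-2},\qquad
\Big|\frac dN\sum_i(u\cdot z^i)f(x+rz^i)-r\,u\cdot\nabla f_s(x)\Big|\le d^{-2}.
\end{equation}
Both expressions are averages of centered i.i.d.\ variables, the second by Gaussian integration by parts. Since $|f|\le C$, their sub-Gaussian norms are at most $C\sqrt d$. For fixed parameters, a deviation of $d^{-2}/2$ thus has probability at most $2e^{-cNd^{-5}}=2e^{-cd^2}$. Under \eqref{init}, both expressions are $Cd^{3/2}$-Lipschitz in the parameters. A union bound over a $d^{-4}$-net, which has at most $e^{Cd\ell}$ points, proves the claim.

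Write $g=-A/(\beta B)$ with $A=\frac dN\sum_i\varphi(x+y^i)y^i$ and $B=\frac1N\sum_i\varphi(x+y^i)\ge c$. We have $|y^i-rz^i|\le rd^{-3}+d^{-17}$. Replacing $y^i$ by $rz^i$ and using \eqref{ulln}, we get
\begin{align*}
A&=s\nabla\varphi_s+O(rd^{-2}+d^{-16}),& B&=\varphi_s+O(d^{-2}),\\
D_xA&=s\nabla^2\varphi_s+O(d^{-1}),&\nabla_xB&=\nabla\varphi_s+O(d^{-2}).
\end{align*}
The quotient rule gives (i) and (ii). Finally, $|A|\le C$, and $A$ and $B$ are $Cd$-Lipschitz in $Y$ on regular shapes. This gives (iii).
\end{proof}

Put $p_n:=|\nabla U_{s_n}(\bar x_n)|$, and parametrize the center by the variance: $\bar x(s):=\bar x_n$ for $s\in[s_n,s_{n-1})$.

\begin{lemma}[Energy balance]\label{L:energy}
W.h.p., for all $n\le n_1$,
\begin{equation}\label{balance}
U_{s_n}(\bar x_n)+\frac\gamma2\sum_{j<n}s_jp_j^2\le\E L(z)-\int_{s_n}^1\frac{\Delta U_s(\bar x(s))}{2d}\,ds+o(1).
\end{equation}
Moreover,
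\begin{equation}\label{budget}
\sum_{j<n_1}s_jp_j^2\le Cd,\qquad\sum_{j<n_1}|\bar x_{j+1}-\bar x_j|^2\le C/d.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{split} and the previous two lemmas,
\begin{equation}\label{stepform}
\bar x_{j+1}-\bar x_j=-\gamma\big(s_j\nabla U_{s_j}(\bar x_j)+e_j\big),\qquad|e_j|\le C(\sqrt{s_j}\,d^{-2}+d^{-16}).
\end{equation}
Since $\gamma\sqrt d\to0$, Taylor's formula and Young's inequality give
\begin{align*}
U_{s_j}(\bar x_{j+1})-U_{s_j}(\bar x_j)&\le-\gamma s_jp_j^2+\gamma p_j|e_j|+C\sqrt d\,\gamma^2(s_j^2p_j^2+|e_j|^2)\\
&\le-\frac\gamma2s_jp_j^2+C\gamma d^{-4}.
\end{align*}
By Lemma \ref{L:U} (i),
\[
U_{s_{j+1}}(\bar x_{j+1})-U_{s_j}(\bar x_{j+1})\le-\int_{s_{j+1}}^{s_j}\Big(\frac{\Delta U_s(\bar x(s))}{2d}-\frac Cd\Big)ds.
\]
We add these inequalities and sum over $j<n$. Since $\gamma d^{-4}n_1\to0$ and $U_1(\bar z)=\E L(z)+o(1)$, we obtain \eqref{balance}. The quantities $U_s$ and $\Delta U_s/d$ are bounded, so the first bound in \eqref{budget} follows. The second then follows from \eqref{stepform}.
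\end{proof}

Fix $\eta\in(0,1)$. We call $n$ a \emph{saddle time} if $s_n\ge\eta$ and $\nabla^2U_{s_n}(\bar x_n)$ has an eigenvalue at most $-\eta$. Set
\[
\tau:=\Big\lceil\frac{100\,\ell}{\gamma\eta^2}\Big\rceil+1\le C_\eta d\ell,\qquad\rho:=\frac1{d\ell^2}.
\]
Note that $s_n\ge\eta$ implies $n\le C_\eta d^4$, $n+\tau<n_1$ and $s_{n+\tau}\ge\eta/2$.

\begin{lemma}[Escape from saddle points]\label{L:escape}
W.h.p., every saddle time $n$ satisfies
\[
\max_{1\le j\le\tau}|\bar x_{n+j}-\bar x_n|>\rho.
\]
\end{lemma}

\begin{proof}
Fix $n$ with $s_n\ge\eta$. Condition on initial data satisfying \eqref{init} and Lemma \ref{L:drift}, and on all $\zeta_j$ with $j<n_1$, $j\neq n$, assuming $\zeta_j^*\le\ell$. This determines whether $n$ is a saddle time; suppose that it is. Let $\mathcal T\subset\R^{Nd}$ be the set of values of $\zeta_n$ for which $\zeta_n^*\le\ell$ and the conclusion fails. By \eqref{tail} and a union bound over $n$, it suffices to show that $\mathcal T$ has Gaussian measure at most $d^{-5}$.

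\step{A}{a change of the noise that translates the swarm}
The matrix $S:=I-\gamma s_n\nabla^2U_{s_n}(\bar x_n)$ is positive definite. Let $\kappa=\|S\|\ge1+\gamma\eta^2$ be its top eigenvalue, with unit eigenvector $u$. Define $e\in\R^{Nd}$ by
\[
e^{i,l}:=-\frac{u^l}{x_n^{i,l}-M_n^l}\quad\text{if }|x_n^{i,l}-M_n^l|\ge d^{-17},\qquad e^{i,l}:=0\quad\text{otherwise}.
\]
By \eqref{init} and regularity, $|x_n^{i,l}-x_n^{i',l}|>2d^{-17}$ for $i\ne i'$. So for each $l$ the second case occurs for at most one $i$. Also $0<|e|\le d^{21}$.

Suppose that $\zeta_n$ and $\zeta_n+te$ both lie in $\mathcal T$ for some $t\ge d^{-26}$. Mark the second run by primes, and put
\[
\omega:=\nu t\ge\sqrt h\,d^{-48},\qquad\delta_j:=\bar x'_{n+j}-\bar x_{n+j},\qquad\theta_j:=|Y'_{n+j}-Y_{n+j}|_N.
\]
At time $n+1$, the $l$-th coordinates of the two runs differ by $\omega u^l$, except for at most one particle, for which they agree. Hence
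\begin{equation}\label{kick}
|\delta_1-\omega u|\le\omega/N,\qquad\theta_1\le\omega/\sqrt N.
\end{equation}

\step{B}{growth of the difference}
Up to time $n+\tau$, both shapes are regular and both centers stay within $\rho$ of $\bar x_n$. By Lemmas \ref{L:drift} (ii) and \ref{L:U}, on the segment between the centers we have
\[
\|D_xg(\cdot,Y_{n+j})-s_n\nabla^2U_{s_n}(\bar x_n)\|\le C/d+C_\eta d(\rho+a\tau)\le C_\eta\ell^{-2}.
\]
Since $\chi^i=(y^i+\beta g/d)\odot\zeta^i$, Lemma \ref{L:drift} also gives $|\chi'_{n+j}-\chi_{n+j}|_N\le C\ell(|\delta_j|+\theta_j)$ for $j\ge1$. Therefore \eqref{split} yields, for $1\le j<\tau$,
\[
\theta_{j+1}\le\theta_j+C\nu\ell|\delta_j|,\qquad|\delta_{j+1}-S\delta_j|\le C_\eta\gamma\big(\ell^{-2}|\delta_j|+d\,\theta_j\big).
\]
We claim that
\begin{equation}\label{growth}
|\delta_j-\omega\kappa^{j-1}u|\le\tfrac12\omega\kappa^{j-1},\qquad1\le j\le\tau.
\end{equation}
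For $j=1$, this follows from \eqref{kick}. Suppose that it holds for all $j\le J$, where $J<\tau$. For these $j$,
\[
\theta_j\le(N^{-1/2}+C\nu\ell\tau)\,\omega\kappa^{j-1}\le d^{-3}\omega\kappa^{j-1},\qquad\text{so}\qquad
|\delta_{j+1}-S\delta_j|\le C_\eta\gamma\ell^{-2}\omega\kappa^{j-1}.
\]
From $\delta_{J+1}=S^J\delta_1+\sum_{j=1}^JS^{J-j}(\delta_{j+1}-S\delta_j)$ we get
\[
|\delta_{J+1}-\omega\kappa^Ju|\le\omega\kappa^J\big(N^{-1}+C_\eta\gamma\tau\ell^{-2}\big).
\]
The bracket tends to zero, which proves \eqref{growth}.

Since $\kappa^{\tau-1}\ge d^{50}$, \eqref{growth} contradicts $|\delta_\tau|\le2\rho$. Thus every line parallel to $e$ meets $\mathcal T$ in a set of diameter at most $d^{-26}|e|\le d^{-5}$. Fubini's theorem gives the required bound.
\end{proof}

We now state the error estimate. For $\e>0$ and $s\in[0,1]$, define
\begin{gather*}
\mathcal M_\e(s):=\big\{x:\ |\nabla U_s(x)|<\e,\quad\nabla^2U_s(x)\succ-\e I,\quad U_s(x)<\E L(z)+\e\big\},\\
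\Gamma_\e(s):=\inf_{x\in\mathcal M_\e(s)}\frac{\Delta U_s(x)}{2d}.
\end{gather*}
Since $\inf U_s\le U_1(0)\le\E L(z)$, the set $\mathcal M_\e(s)$ contains the minimizers of $U_s+\delta|\cdot|^2$ for small $\delta>0$. Hence $|\Gamma_\e|\le C$. The function $\Gamma_\e$ is upper semicontinuous, because the defining inequalities are strict.

\begin{theorem}[Error estimate]\label{T:error}
Suppose that \eqref{frame} holds and $L\in\mathcal C_K$. For every $\e>0$ there is a constant $C_\e$ such that, w.h.p.,
\[
L(x_n^i)\le\E L(z)-\int_0^1\Gamma_\e(s)\,ds+\e\qquad\text{for all }i\in[N]\text{ and }n\ge C_\e d^4 .
\]
In particular, $L(x_\infty)$ satisfies the same bound.
\end{theorem}

\begin{proof}
Let $\eta>0$ be small, and work on the events of the preceding lemmas. Constants without a subscript do not depend on $\eta$.

\step{A}{the center is almost always an approximate local minimizer}
By Lemma \ref{L:escape} and the Cauchy--Schwarz inequality, every saddle time $n$ satisfies $\sum_{j=n}^{n+\tau-1}|\bar x_{j+1}-\bar x_j|^2\ge\rho^2/\tau$. Each $j$ belongs to at most $\tau$ such windows. By \eqref{budget}, the number of saddle times is therefore at most
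\[
C\tau^2/(d\rho^2)\le C_\eta d^3\ell^6.
\]
Again by \eqref{budget}, at most $C_\eta d$ times satisfy $s_n\ge\eta$ and $p_n>\eta$.

Let $\mathcal B$ be the union of $[0,2\eta]$ and the intervals $[s_n,s_{n-1})$ for times $n\geq1$ of these two kinds. Each of these intervals has length at most $2a$, so $\mathcal B$ has measure at most $3\eta$. By Lemma \ref{L:U} (iii),
\begin{equation}\label{stable}
|\nabla U_s(\bar x(s))|<2\eta,\qquad\nabla^2U_s(\bar x(s))\succ-2\eta I\qquad\text{for }s\in[0,1)\setminus\mathcal B.
\end{equation}

\step{B}{integration of the trace}
The integrand in \eqref{balance} is at least $-\eta$ outside $\mathcal B$ and at least $-C$ on $\mathcal B$. Since $|\partial_sU_s|\le C$, we get $U_s(\bar x(s))\le\E L(z)+C\eta$ for all $s\in[s_{n_1},1)$. If $\eta$ is small, this and \eqref{stable} show that $\bar x(s)\in\mathcal M_\e(s)$ for $s\notin\mathcal B$. A second use of \eqref{balance} gives
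\[
U_{s_n}(\bar x_n)\le\E L(z)-\int_0^1\Gamma_\e(s)\,ds+C\eta\qquad\text{if }n\le n_1\text{ and }s_n\le\eta^2 .
\]
For such $n$, regularity and Lemma \ref{L:U} (i) give $L(x_n^i)\le U_{s_n}(\bar x_n)+C\eta$. The times $n>n_1$ are covered by \eqref{tail}. It remains to choose $\eta$ small in terms of $\e$, and to note that $s_n\le\eta^2$ for $n\ge a^{-1}\log(1/\eta)$.
\end{proof}

\begin{remark}
At a local minimizer, the mean Hessian eigenvalue is at least its distance from the smallest eigenvalue. A landscape whose Hessian spectrum is spread out at every point therefore has a large $\Gamma_\e$. The theorem converts this spread into a decrease of the objective, and it needs no information on where the local minimizers are.
\end{remark}

\section{Application to Ising spin glasses}\label{sec:4}

In this section, we bound $\Gamma_\e$ for spin glasses and compare Ad-CBO with CBO.

\subsection{The model and the objective function}
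Fix a nonzero polynomial $\xi(t)=\sum_{p\ge2}c_p^2t^p$. For $m$ spins, the energy per spin is
\[
H(\mu):=\sum_pc_p\,m^{-(p+1)/2}\sum_{j_1,\dots,j_p\ \mathrm{distinct}}G_{j_1\dots j_p}\,\mu_{j_1}\cdots\mu_{j_p},\qquad\mu\in[-1,1]^m .
\]
The couplings $G$ are i.i.d.\ standard Gaussian variables, independent of the randomness in the algorithm. The SK model is $\xi(t)=t^2/2$. Allowing repeated indices, as many authors do, changes $H$ by $o(1)$ uniformly on $\{\pm1\}^m$, w.h.p.

By the usual net argument, each coupling tensor has injective norm $O(\sqrt m)$, both w.h.p.\ and in expectation. Hence, w.h.p.,
\begin{equation}\label{Hbound}
\|\nabla^jH(\mu)\|\le C_\xi\,m^{-j/2}\qquad\text{for }\mu\in[-1,1]^m,\quad j=0,1,2,3.
\end{equation}
Since $H$ is multilinear, its minimum over $[-1,1]^m$ is attained on $\{\pm1\}^m$. If we draw independent spins with means $\mu_j$, their energy has mean $H(\mu)$, and it has variance $O(1/m)$ by \eqref{Hbound} and the Efron--Stein inequality. So it suffices to find a good point of $[-1,1]^m$.

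The algorithmic threshold is the value of the stochastic control problem of \cite[Section 4]{AMS}:
\begin{equation}\label{ALG}
\ALG:=\sup\Big\{\int_0^1\sqrt{\xi''(t)}\,\E v_t\,dt\ :\ \E v_t^2=1\text{ for a.e. }t,\quad\Big|\int_0^1v_t\,dB_t\Big|\le1\Big\},
\end{equation}
where $B$ is a Brownian motion and $v$ is progressively measurable. It is shown in \cite{AMS} that $\ALG$ equals the infimum of the extended Parisi functional whenever this infimum is attained, and that message passing then reaches the energy $-\ALG$. For even $\xi$, no algorithm with dimension-free Lipschitz dependence on the couplings improves on that infimum \cite{HS}. The model has \emph{no overlap gap} if the minimizer of the zero-temperature Parisi functional is strictly increasing on $[0,1)$. In this case \cite{AMS},
\begin{equation}\label{nogap}
\min_{\{\pm1\}^m}H\to-\ALG\qquad\text{in probability}.
\end{equation}
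Of these facts, our proofs use only \eqref{nogap}, and only for the last assertion of Theorem \ref{T:main}.

A \emph{decoder} is a $C^2$ function $\psi:\R^k\to[-1,1]$ with bounded first and second derivatives. Let $d=km$, and write $\sqrt d\,x=(X_1,\dots,X_m)$ with $X_j\in\R^k$. For $b>0$, our objective function is
\begin{equation}\label{objective}
L(x):=H(\Psi(x))+bP(x),\qquad\Psi(x):=\big(\psi(X_1),\dots,\psi(X_m)\big),
\end{equation}
where, with $\mathcal N_k$ the standard Gaussian measure on $\R^k$,
\begin{align*}
P(x)&:=\int\Big|\frac1m\sum_je^{\mathrm i\vartheta\cdot X_j}-e^{-|\vartheta|^2/2}\Big|^2\mathcal N_k(d\vartheta)\\
&\phantom{:}=\frac1{m^2}\sum_{i,j}e^{-|X_i-X_j|^2/2}-\frac{2^{1-k/2}}m\sum_je^{-|X_j|^2/4}+3^{-k/2}.
\end{align*}
This is the normality statistic of \cite{BH}. It is small when $X_1,\dots,X_m$ look like a Gaussian sample, as they do for each initial particle.

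For $Z\sim\mathcal N_k$, put $\psi_s(X):=\E\psi(X+\sqrt sZ)$. The \emph{value} of the decoder is
\begin{equation}\label{value}
\V(\psi):=\int_0^1\sqrt{\xi''\big(\E\psi_s^2\big)\,\E|\nabla\psi_s|^2}\ \,\E|\nabla\psi_s|\ ds,
\end{equation}
where $\psi_s$ and $\nabla\psi_s$ are evaluated at $\sqrt{1-s}\,Z$.

\subsection{Stability forces a large trace}
Write $A(\mu):=m\nabla^2H(\mu)$. This matrix has zero diagonal. For $u\in\R^m$, let $\langle u\rangle$ and $\langle u^2\rangle$ be the averages of the $u_j$ and of the $u_j^2$. The next lemma assumes nothing about the diagonal of $Q$, which in our application contains the unknown local fields and the forces of the penalty. For constant $u$ and quadratic $H$, it is a dual form of the lower bound on the semidefinite relaxation of the SK model \cite{MS}.

\begin{lemma}\label{L:trace}
Fix $R,\delta>0$. W.h.p., the following holds simultaneously for all $\mu\in[-1,1]^m$ and $u\in[0,R]^m$. If $Q$ is positive semidefinite and $\sum_{i\ne j}(Q_{ij}-u_iu_jA_{ij}(\mu))^2\le R$, then
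\begin{equation}\label{traceineq}
\frac{\tr Q}{2m}\ge\sqrt{\xi''(\langle\mu^2\rangle)\,\langle u^2\rangle}\ \langle u\rangle-\delta .
\end{equation}
\end{lemma}

\begin{proof}
We use Pastur's theorem \cite{Pa} in the following form. Let $D$ be deterministic, uniformly bounded diagonal $r\times r$ matrices whose spectral measures converge to $\varrho$ as $r\to\infty$. Let $W$ be GOE matrices with off-diagonal variance $(v+o(1))/r$. Then the expected spectral measure of $D+W$ converges weakly to a probability measure $\varrho_v$, whose Stieltjes transform $S(w)=\int(t-w)^{-1}\varrho_v(dt)$ satisfies
\begin{equation}\label{pastur}
S(w)=\int\frac{\varrho(dt)}{t-\Omega(w)},\qquad\Omega(w):=w+vS(w),\qquad\operatorname{Im}w>0.
\end{equation}

\step{A}{uniform concentration}
Let $\phi(t):=\min\{\max\{-t,0\},1\}$. For $I\subset[m]$ and a diagonal matrix $D$ indexed by $I$ with entries in $[0,m]$, put
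\[
T(\mu,I,D):=\tfrac1m\tr\phi\big(D+A_{II}(\mu)\big).
\]
By the Hoffman--Wielandt inequality, $\frac1m\tr\phi$ is $m^{-1/2}$-Lipschitz in the Frobenius norm. The linear map $G\mapsto A(\mu)$ has norm at most $C_\xi m^{-1/2}$ from the Euclidean to the Frobenius norm. As in \cite{GZ}, Gaussian concentration gives
\[
\mathbb P(|T-\E T|>m^{-1/4})\le2e^{-cm^{3/2}}.
\]
There are at most $e^{Cm\log m}$ triples $(\mu,I,D)$ with entries in $\frac1m\mathbb Z$. Moving to the nearest such triple changes $\E T$ by $O(1/m)$, and under \eqref{Hbound} it changes $T$ by $O(1/m)$. Hence, w.h.p.,
\begin{equation}\label{Tconc}
\sup_{\mu,I,D}|T-\E T|\le2m^{-1/4}.
\end{equation}
We show that \eqref{Tconc} implies the assertion for large $m$. Otherwise, for infinitely many $m$, we can fix couplings satisfying \eqref{Tconc} and a triple $(\mu,u,Q)$ violating \eqref{traceineq}. From now on these triples are deterministic, and $\E$ refers to fresh couplings.

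\step{B}{truncation and passage to the limit}
Since \eqref{traceineq} fails, $\tr Q\le C_{\xi,R}\,m$. For $\theta>0$, let
\[
I:=\{j:\ u_j\ge\theta,\ Q_{jj}\le1/\theta\},\qquad D_j:=Q_{jj}/u_j^2\in[0,\theta^{-3}]\quad(j\in I).
\]
The indices outside $I$ contribute at most $C_{\xi,R}\,\theta$ to $\langle u\rangle$ and $\langle u^2\rangle$. So for a small fixed $\theta$,
\begin{equation}\label{violate}
\frac1{2m}\sum_{j\in I}u_j^2D_j\le\Big(\frac{\xi''(\langle\mu^2\rangle)}m\sum_{j\in I}u_j^2\Big)^{1/2}\frac1m\sum_{j\in I}u_j-\frac\delta2 .
\end{equation}
Along a subsequence, $|I|/m\to\alpha$, $\xi''(\langle\mu^2\rangle)|I|/m\to v$, and the empirical law of $(u_j,D_j)_{j\in I}$ converges to a compactly supported law $\pi(du,dt)$. By \eqref{violate}, $\alpha>0$ and
\begin{equation}\label{violate2}
\int u^2t\,d\pi<2\Big(v\int u^2\,d\pi\Big)^{1/2}\int u\,d\pi .
\end{equation}

The matrix $(Q_{ij}/u_iu_j)_{i,j\in I}$ is positive semidefinite, and it lies at bounded Frobenius distance from $D+A_{II}(\mu)$. Hence $T\to0$, and $\E T\to0$ by \eqref{Tconc}.

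Let $\tilde A(\mu)$ be defined like $A(\mu)$, but with repeated indices allowed in $H$. The entries of $\tilde A-A$ have variance $O(m^{-2})$ off the diagonal and $O(m^{-1})$ on it, so $\E\|\tilde A-A\|_F^2=O(1)$. With repeated indices, the covariance of the energy is $\xi(\mu\cdot\mu'/m)/m$. Differentiating it shows that the compression of $\tilde A(\mu)$ to a hyperplane orthogonal to $\mu$ is a GOE matrix with off-diagonal variance $\xi''(\langle\mu^2\rangle)/m$. Thus $\tilde A(\mu)$ differs from an $m\times m$ GOE matrix with this variance by a matrix of rank at most two. Neither correction affects the limit of $\E T$. We apply Pastur's theorem with $\varrho$ the $t$-marginal of $\pi$, and obtain $\int\phi\,d\varrho_v=0$. So $\varrho_v$ is supported in $[0,\infty)$.

\step{C}{the contradiction}
We use a standard subordination argument, cf.\ \cite{Bi}. The function $\Omega$ is analytic near $(-\infty,0)$. On this half-line it is real, and $\Omega'\ge1$. For $w<0$, it therefore has an analytic inverse near $\Omega(w)$ that preserves the real axis and the upper half-plane. By \eqref{pastur}, the Stieltjes transform of $\varrho$ extends continuously, with real values, to a real neighborhood of $\Omega(w)$. By Stieltjes inversion, $\varrho$ has no mass there. This holds for every $w<0$, so the support of $\varrho$ lies strictly to the right of each $\Omega(w)$.

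Fix $w<0$ and write $\Omega=\Omega(w)$. Then $\Omega=w+v\int(t-\Omega)^{-1}d\pi$ by \eqref{pastur}. The arithmetic--geometric mean and Cauchy--Schwarz inequalities give
\begin{align*}
\int u^2(t-w)\,d\pi&=\int u^2(t-\Omega)\,d\pi+v\int\frac{d\pi}{t-\Omega}\int u^2\,d\pi\\
&\ge2\Big(v\int u^2d\pi\Big)^{1/2}\Big(\int u^2(t-\Omega)\,d\pi\int\frac{d\pi}{t-\Omega}\Big)^{1/2}
\ge2\Big(v\int u^2d\pi\Big)^{1/2}\int u\,d\pi .
\end{align*}
Letting $w\uparrow0$ contradicts \eqref{violate2}.
\end{proof}

\subsection{The energy reached by Ad-CBO}

\begin{theorem}\label{T:decoder}
For every decoder $\psi$ and $\e>0$, there is $b_0=b_0(\xi,\psi,\e)$ with the following property. Fix $b\ge b_0$, and run \eqref{scheme} with the parameters \eqref{frame} on the objective \eqref{objective}. Then there is a constant $C$, independent of $m$, such that w.h.p.
\[
H(\Psi(x_n^i))\le L(x_n^i)\le-\V(\psi)+\e\qquad\text{for all }i\in[N]\text{ and }n\ge Cd^4 .
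\]
\end{theorem}

\begin{proof}
We may assume $\e\le1$, and it suffices to prove the bound with $3\e$ in place of $\e$. We condition on couplings satisfying \eqref{Hbound} and Lemma \ref{L:trace}, with $R$ as determined in Step C. The constants in $O(\cdot)$ may depend on $\xi$, $\psi$, $b$ and $\beta$.

\step{A}{regularity of the objective}
Split $\nabla^2L$ into $k\times k$ blocks. By the chain rule,
\begin{equation}\label{blocks}
\begin{aligned}
(\nabla^2L)_{ij}&=kA_{ij}(\Psi(x))\,\nabla\psi(X_i)\nabla\psi(X_j)^\top+O(1/m)\qquad(i\ne j),\\
(\nabla^2L)_{jj}&=km\,\partial_jH(\Psi(x))\,\nabla^2\psi(X_j)+O(1),
\end{aligned}
\end{equation}
where the error terms come from $P$. By \eqref{Hbound}, $\|\nabla^2L\|_F=O(\sqrt d)$, and $L$ and $\nabla L$ are $O(1)$. So $L\in\mathcal C_K$ with $K$ independent of $m$.

By multilinearity, $\E H(\Psi(z))$ is the value of $H$ at the deterministic point $\psi_1(0)(1,\dots,1)$. Also $\E P(z)\le1/m$. Hence $\E L(z)\to0$ in probability, and we may assume $\E L(z)\le\e$.

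\step{B}{the coordinates of the center are nearly Gaussian}
Let $s\in[0,1]$ and $x\in\mathcal M_\e(s)$. Put $\mu_j:=\psi_s(X_j)$ and $u_j:=|\nabla\psi_s(X_j)|$. By Lemma \ref{L:U} (ii) and $|H|\le C_\xi$, we have $b\,\E P(x+\sqrt sz)\le C_\xi+3$ for large $m$. Jensen's inequality then gives
\[
\int e^{-|\vartheta|^2}\Big|\frac1m\sum_je^{\mathrm i\vartheta\cdot X_j}-e^{-(1-s)|\vartheta|^2/2}\Big|^2\mathcal N_k(d\vartheta)\le\frac{C_\xi+3}b .
\]
Almost everywhere convergence of characteristic functions to a characteristic function implies weak convergence. By a subsequence argument, the bounded Lipschitz distance between the empirical law of $(X_j)$ and $\mathcal N(0,(1-s)I)$ therefore tends to zero as $b\to\infty$, uniformly in $m$, $s$ and $x$.

The functions $\psi_s^2$, $|\nabla\psi_s|$ and $|\nabla\psi_s|^2$ are bounded and Lipschitz, uniformly in $s$. Let $V(s)$ be the integrand in \eqref{value}. For $b\ge b_0(\xi,\psi,\e)$, we obtain
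\begin{equation}\label{close}
\sqrt{\xi''(\langle\mu^2\rangle)\langle u^2\rangle}\ \langle u\rangle\ge V(s)-\e/4 .
\end{equation}

\step{C}{the trace}
For $i\ne j$, the entry $A_{ij}$ is multilinear and does not depend on the $i$-th and $j$-th variables. The blocks of $z$ are independent. So by \eqref{blocks},
\[
\E\,(\nabla^2L)_{ij}(x+\sqrt sz)=kA_{ij}(\mu)\nabla\psi_s(X_i)\nabla\psi_s(X_j)^\top+O(1/m).
\]
Choose unit vectors $e_j\in\R^k$ with $\nabla\psi_s(X_j)=u_je_j$, and define
\[
Q_{ij}:=k^{-1}e_i^\top\big(\nabla^2U_s(x)+\e I\big)_{ij}\,e_j .
\]
The matrix $kQ$ is a compression of the positive definite matrix $\nabla^2U_s(x)+\e I$. Hence $Q\succeq0$ and $k\tr Q\le\Delta U_s(x)+\e d$. By Lemma \ref{L:U} (ii), the hypotheses of Lemma \ref{L:trace} hold with an $R$ independent of $m$, $s$ and $x$. That lemma with $\delta=\e/4$, together with \eqref{close}, gives
\[
\frac{\Delta U_s(x)}{2d}\ge\frac{\tr Q}{2m}-\frac\e2\ge V(s)-\e .
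\]
Thus $\int_0^1\Gamma_\e\,ds\ge\V(\psi)-\e$. Theorem \ref{T:error} and $P\ge0$ complete the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}[Ad-CBO attains the algorithmic threshold]\label{T:main}
For every $\xi$ and $\e>0$, there are a decoder $\psi$ and a weight $b$, depending only on $\xi$ and $\e$, such that the following holds. Run \eqref{scheme} with the parameters \eqref{frame} on the objective \eqref{objective}. Then, w.h.p.,
\[
H(\Psi(x_n^i))\le L(x_n^i)\le-\ALG+\e\qquad\text{for all }i\in[N]\text{ and }n\ge Cd^4,
\]
where $C$ does not depend on $m$. If the model has no overlap gap, then w.h.p.
\[
H(\Psi(x_\infty))\le\min_{\{\pm1\}^m}H+2\e\qquad\text{and}\qquad L(x_\infty)\le\inf_{\R^d}L+2\e .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{L:decoder}, there is a decoder with $\V(\psi)\ge\ALG-\e/2$. Apply Theorem \ref{T:decoder} with $\e/2$. The last assertion follows from \eqref{nogap} and $\inf L\ge\min_{\{\pm1\}^m}H$.
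\end{proof}

For the SK model, one coordinate per spin is almost enough. The next result needs no hypothesis on the overlap gap.

\begin{corollary}\label{C:SK}
Let $\xi(t)=t^2/2$, $k=1$ and $\psi(X)=\operatorname{erf}(X/\sqrt{2\delta})$. Given $\e>0$, choose $\delta>0$ small and then $b$ large. Under \eqref{frame}, w.h.p.,
\[
H(\Psi(x_\infty))\le-\frac2\pi\int_0^1(1-r^2)^{-1/4}\,dr+\e=-0.7627\ldots+\e .
\]
\end{corollary}

\begin{proof}
With $T=1+\delta$ and $t=1-s$, we have $\psi_s(B_t)=\E[\operatorname{sign}B_T\mid B_t]$. Sheppard's formula gives $\E\psi_s^2=\frac2\pi\arcsin(t/T)$. By the It\^o isometry, its derivative in $t$ is $\E|\psi_s'|^2=\frac2\pi(T^2-t^2)^{-1/2}$. Also $\psi_s'>0$ and $\E\psi_s'=\sqrt{2/(\pi T)}$. Since $\xi''=1$, we get $\V(\psi)=\frac2\pi\int_0^{1/T}(1-r^2)^{-1/4}dr$. Now apply Theorem \ref{T:decoder}.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The ground state energy of the SK model is numerically about $-0.7632$ \cite{SO}. Taking the signs of the extreme eigenvector of the coupling matrix gives only $-2/\pi\approx-0.6366$.
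\item Theorem \ref{T:main} matches the energy of message passing, but not its speed. The algorithms of \cite{Mo,AMS} use a number of gradient evaluations that does not grow with $m$, whereas our proof uses $O(d^{11})$ function values.
\end{enumerate}
\end{remark}

\subsection{Comparison with CBO}
The next theorem applies in particular to the parameters \eqref{frame} with $\lambda_1$ replaced by zero. It also covers noise-free CBO with any subexponential number of particles.

\begin{theorem}\label{T:nodrift}
Fix a decoder $\psi$, and let $\lambda_1=0$. Let $\beta$, $b$ and the other parameters depend on $d$ in any way such that
\[
0<\lambda_0h\le1,\qquad\log N=o(d),\qquad\sigma\sqrt{h\log(2Nd)}=o(\lambda_0h).
\]
Then for every $\e>0$, w.h.p., $L(x_n^i)\ge H(\Psi(x_n^i))\ge-\e$ for all $n\ge0$ and $i\in[N]$.
\end{theorem}

\begin{proof}
We condition on the initial data. W.h.p.\ they satisfy $\max_i|z^i|\le2$. Let $\mathcal K$ be their convex hull. The point $(1-a)x_n^i+aM_n$ is a convex combination of the particles, and the distance to $\mathcal K$ is a convex function. By \eqref{crude},
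\[
\E\sup_{n,i}\operatorname{dist}(x_n^i,\mathcal K)\le2\nu\sum_{n\ge0}\E\zeta_n^*\,\E R_n\le\frac{C\nu\sqrt{\log(2Nd)}}a\to0 .
\]
Next we use Maurey's argument \cite{Pi}. Fix $r\in\mathbb N$. A point of $\mathcal K$ is the mean of a distribution on $\{z^i\}$. The average of $r$ independent samples from this distribution has mean square error at most $4/r$. Hence every point of $\mathcal K$ lies within $2/\sqrt r$ of one of the at most $N^r$ averages of $r$ initial points.

At each of these averages, $H\circ\Psi$ is a centered Gaussian variable of variance at most $\xi(1)/m$. Since $\log N=o(m)$, w.h.p.\ all these values exceed $-\e/2$. By \eqref{Hbound}, $H\circ\Psi$ has a Lipschitz constant independent of $m$. Choosing $r$ large completes the proof.
\end{proof}

\section{Conclusion}\label{sec:5}

The average drift separates the motion of the swarm from its contraction. We have shown that the center then follows local minimizers of the free energy, and that the objective decreases by the integrated Hessian trace along the way. For Ising spin glasses, stability forces this trace to be large enough to reach the algorithmic threshold. Without the drift, the same swarm gains no energy.

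Some questions remain open. Our proof needs a small independent noise to leave saddle points, so it covers neither $\sigma=0$ nor the common noise of \cite{HJK,BHMYY}. We do not know whether the penalty $P$ can be dropped, or whether strong noise can replace the drift. The exponents in \eqref{frame} are not optimized, and the smallest sufficient number of particles is unknown.

\appendix
\section{Construction of the decoders}\label{apdx}

The control in \eqref{ALG} may depend on a whole Brownian path, while a decoder depends only on one endpoint. We store successive increments of the path in oscillations of increasing frequency. The contracting swarm resolves these one after another.

\begin{lemma}\label{L:decoder}
The supremum of $\V(\psi)$ over all $k$ and all decoders $\psi:\R^k\to[-1,1]$ is at least $\ALG$.
\end{lemma}

\begin{proof}
Let $F$, with $|F|\le1$, be a functional of a Brownian motion $(B_t)_{t\le1}$ of any dimension, with filtration $(\F_t)$. Write $F_t:=\E[F\mid\F_t]=\E F+\int_0^tv\cdot dB$, and set
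\[
\V[F]:=\int_0^1\sqrt{\xi''(\E F_t^2)\,\E|v_t|^2}\ \E|v_t|\,dt .
\]
For $F=\psi(B_1)$, we have $F_t=\psi_{1-t}(B_t)$ and $v_t=\nabla\psi_{1-t}(B_t)$, so $\V[F]=\V(\psi)$.

\step{A}{finitely many increments}
If $v$ is admissible in \eqref{ALG} and $F=\int_0^1v\,dB$, then $\E F_t^2=t$, and hence $\V[F]\ge\int_0^1\sqrt{\xi''(t)}\,\E v_t\,dt$.

The map $F\mapsto\V[F]$ is continuous in $L^2$. Indeed, under $L^2$ convergence, $\E F_t^2$ converges uniformly in $t$, while $(\E|v_t|^2)^{1/2}$ and $\E|v_t|$ converge in $L^2(dt)$ by the It\^o isometry. By martingale convergence along dyadic partitions, $F$ is an $L^2$ limit of functionals
\[
F^\Phi:=\Phi\Big(\big(\sqrt J\,(B_{j/J}-B_{(j-1)/J})\big)_{j\in[J]}\Big),\qquad\Phi\in C_c^\infty(\R^J),\quad|\Phi|\le1.
\]
So it suffices to show that $\sup_\psi\V(\psi)\ge\V[F^\Phi]$ for each such $\Phi$.

Let $Z,Z'$ be independent standard Gaussian vectors in $\R^J$. For $q\in[0,1]^J$ and $w\in[0,\infty)^J$, put
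\begin{gather*}
f^{(q)}:=\E\big[f(\sqrt q\odot Z+\sqrt{1-q}\odot Z')\mid Z\big],\qquad
\Sigma:=\Big(\sum_jw_j\big((\partial_j\Phi)^{(q)}\big)^2\Big)^{1/2},\\
\Lambda(q,w):=\sqrt{\xi''\big(\E(\Phi^{(q)})^2\big)\,\E\Sigma^2}\ \E\Sigma,
\end{gather*}
where roots of vectors are taken entrywise. The function $\Lambda$ is continuous. In $w$, it is nondecreasing in each component and homogeneous of degree one. For $F^\Phi$ and $t\in((j-1)/J,j/J)$, we have $v_t=\sqrt J\,\E[\partial_j\Phi\mid\F_t]$. Therefore
\begin{equation}\label{stair}
\V[F^\Phi]=\sum_{j=1}^J\int_0^1\Lambda(\mathbf e_1+\dots+\mathbf e_{j-1}+\theta\mathbf e_j,\ \mathbf e_j)\,d\theta,
\end{equation}
where $(\mathbf e_j)$ is the standard basis of $\R^J$.

\step{B}{a decoder with prescribed frequencies}
Fix $\omega_1,\dots,\omega_J>0$. Let $f_j(X):=\sin(\omega_jX)/(\E\sin^2(\omega_jB_1))^{1/2}$, where $B$ is one-dimensional. A direct computation and the It\^o isometry give
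\[
q_j(t):=\E\big(\E[f_j(B_1)\mid\F_t]\big)^2=\frac{\sinh(\omega_j^2t)}{\sinh(\omega_j^2)},\qquad
\E\big(\E[f_j'(B_1)\mid\F_t]\big)^2=q_j'(t).
\]
For $r\in\mathbb N$ and $k=Jr$, define a decoder by
\[
\psi^r(X):=\Phi(S_1,\dots,S_J),\qquad S_j:=r^{-1/2}\sum_{l=1}^rf_j(X^{j,l}).
\]
We claim that
\begin{equation}\label{limit}
\lim_{r\to\infty}\V(\psi^r)=\int_0^1\Lambda(q(t),q'(t))\,dt .
\end{equation}

Evaluate $S=(S_j)_j$ at $X=B_1$, where $B$ is now $k$-dimensional, and fix $t\in(0,1)$. We have $v_t^{j,l}=r^{-1/2}\E[\partial_j\Phi(S)f_j'(B_1^{j,l})\mid\F_t]$. Deleting the $l$-th summand of $S_j$ changes $\partial_j\Phi(S)$ by $O(r^{-1/2})$, and makes it conditionally independent of $B_1^{j,l}$. Hence
\[
v_t^{j,l}=r^{-1/2}\,\E[\partial_j\Phi(S)\mid\F_t]\ \E[f_j'(B_1^{j,l})\mid\F_t]+O(1/r).
\]
So $|v_t|$ is bounded uniformly in $r$ and $t$. By the law of large numbers,
\[
|v_t|^2-\sum_jq_j'(t)\,\E[\partial_j\Phi(S)\mid\F_t]^2\to0\qquad\text{in probability}.
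\]
By the central limit theorem, $\E[S\mid\F_t]$ converges in law to $\sqrt{q(t)}\odot Z$. Given $\F_t$, the components of $S-\E[S\mid\F_t]$ are independent, and each is a sum of independent centered terms of size $O(r^{-1/2})$. Their conditional variances converge in probability to $1-q_j(t)$. By Lindeberg's theorem, the conditional expectations of $\Phi(S)$ and the $\partial_j\Phi(S)$ therefore converge jointly in law to $\Phi^{(q(t))}$ and the $(\partial_j\Phi)^{(q(t))}$. Bounded convergence proves \eqref{limit}.

\step{C}{separation of the frequencies}
Fix $\delta\in(0,1/2)$, and let $I_j:=\{t:\delta\le q_j(t)\le1-\delta\}$. This is a compact subinterval of $(0,1)$, and it moves toward $1$ as $\omega_j\to\infty$. Choose the frequencies successively so that $I_{j+1}$ lies strictly to the right of $I_j$. On $I_j$, we then have $q_i>1-\delta$ for $i<j$ and $q_i<\delta$ for $i>j$. By monotonicity and homogeneity,
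\[
\int_0^1\Lambda(q(t),q'(t))\,dt\ge\sum_{j=1}^J\int_{I_j}\Lambda(q(t),\mathbf e_j)\,q_j'(t)\,dt .
\]
Substitute $\theta=q_j(t)$ in the $j$-th integral. By the uniform continuity of $\Lambda(\cdot,\mathbf e_j)$, the right-hand side converges to \eqref{stair} as $\delta\to0$. Together with \eqref{limit}, this proves the lemma.
\end{proof}

\end{document}
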